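# The Worst Biases for a Rational Agent: Exact Maximum Error of Independent Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational information consumer (RIC) infers a binary event from $n$ independent biased information providers (BIPs). For fixed error rates, Kesavareddigari and Eryilmaz showed that the best providers are all fully biased against the likely outcome. We ask which providers are worst, and answer exactly for every $n\ge3$, every prior and every average error rate below that of guessing. The worst providers are identical, and their bias makes the RIC indifferent at one value of the vote count. With unequal priors, this bias is partial and favors the likely outcome, and it is exponentially worse than no bias. Unbiased providers are worst only when the priors are equal and $n$ is even. We also show that providers of equal balanced accuracy can always be garbled into identical providers of that accuracy. As corollaries we obtain a sharp lower bound on the total variation distance between product measures, and the optimal Hornich–Mattner inequality for summands that need not be identically distributed.

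## I. Introduction

Consider an RIC that receives one-bit reports of an event from $n$ BIPs, each modeled by a binary channel. Two BIPs with the same error rate can divide their errors differently between false alarms and misses. Kesavareddigari and Eryilmaz [1] proved that the RIC's error is concave in each bias separately, and used this to find the best biases.

An RIC often cannot choose its providers, so the opposite question matters too: *how large can its error be, and which biases are responsible?* Coordinate-wise concavity does not locate a maximum. Since full bias is best, one might guess that no bias is worst, or that opposing biases are. The histogram in [1, Sec. V] already contradicts the first guess. There, unbiased BIPs give an error near $0.165$, while sampled biases reach about $0.2$.

The question is related to three topics: expert aggregation, distances between product measures, and extremal Bernoulli sums.

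In expert aggregation, Meyen et al. [2] found the worst ensemble with given accuracies, assuming equal priors and confidences independent of the label. That assumption excludes bias. Kontorovich and Avital [3] allow bias and bound the error through the Bhattacharyya coefficient, but do not determine the worst case.

With equal priors, the RIC's error is a function of the total variation (TV) distance between two product measures. Kontorovich bounded this distance in terms of the marginal distances [4] and compared it with the distance between averaged products [5], [6]. Constant-factor formulas appear in [7], [8]. These results hold up to universal constants, and [5] shows that averaging the parameters can increase the distance. Our bound is attained, and it covers unequal priors.

Hoeffding [9] found the extremal tails of a Bernoulli sum with a given mean. We borrow his use of symmetry and multi-affinity, but must treat two coupled sums and a threshold that adapts to both. Mattner [10] found the optimal constants in Hornich's lower bound for the mean absolute deviation of i.i.d. sums, by identifying the least concentrated binomial laws. His extremal laws are the weak-signal limit of our worst channels for equal priors.

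The contributions are as follows.

- We determine the maximum error for a given *average* error rate, and all binary systems attaining it (Theorem 1).
- We determine the direction of the worst bias, and its exact value for equal priors (Theorem 2). This gives two sharp inequalities (Corollary 1).
- For equal balanced accuracies, we show that a common bias is worst for every decision problem (Theorem 3).

Section II gives the model, Section III the results, Section IV the proofs, and Section V numerical examples.

## II. System Model

**Channels.** Write $\bar x=1-x$. The event $X\in\{0,1\}$ has prior $(\rho_0,\rho_1)$ with $\rho_0\ge\rho_1$. Let $P$ and $Q$ denote probability given $X=0$ and $X=1$. The reports $Y_1,\dots,Y_n$ are independent under each, with
$$p_i=P(Y_i=1)=\alpha_i,\qquad q_i=Q(Y_i=1)=1-\beta_i .$$
BIP $i$ has error rate $r_i=\rho_0\alpha_i+\rho_1\beta_i$. It is *unbiased* if $\alpha_i=\beta_i$, and it *favors the likely outcome* if $\alpha_i<\beta_i$. We fix $0<r<\rho_1$, since $\rho_1$ is the error of guessing.

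**Decision Policies.** The RIC knows the channels, and $P_e$ is the error of its optimal policy. With $S=\sum_iY_i$, the *quota rule* $j$ decides $1$ when $S\ge j$. Its error is $E_j=\rho_0P(S\ge j)+\rho_1Q(S<j)$. Note that
$$\sum_{j=1}^nE_j=\sum_{i=1}^n r_i,\qquad E_{j+1}-E_j=\rho_1Q(S=j)-\rho_0P(S=j).\tag{1}$$

**Tied Channels.** Put $\lambda=\rho_0/\rho_1$ and $\delta=1-r/\rho_1$. The channels with error rate $r$ form the segment $q=\delta+\lambda p$, $0\le p\le r/\rho_0$. Their likelihood ratios are
$$L_1=\frac qp=\lambda+\frac\delta p,\qquad L_0=\frac{\bar q}{\bar p}=\lambda-\frac{\rho_0-r}{\rho_1\bar p}.\tag{2}$$
Both decrease strictly in $p$. Also, $L_1\to\infty$ at the left end and $L_0\to0$ at the right end, so the following channel exists and is unique.

**Definition 1 (Tied channels).** For $1\le k\le n-1$, the *$k$-tied channel* is the channel with error rate $r$ satisfying $L_1^kL_0^{n-k}=\lambda$. The *$k$-tied system* consists of $n$ copies of it. Its optimal error is
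$$W_{n,k}=\rho_0\Pr\{\mathrm{Bin}(n,p)\ge k\}+\rho_1\Pr\{\mathrm{Bin}(n,q)<k\}.$$
Set $W_n=\max_kW_{n,k}$.

In this system the posterior is uniform when $S=k$, so $E_k=E_{k+1}=W_{n,k}$.

## III. Main Results

### A. Characterization of the Worst System

**Theorem 1 (Identical, tied BIPs are worst).** *Let $n\ge3$ and $\frac1n\sum_ir_i\le r$. Then*
$$P_e\le W_n,$$
*with equality if and only if the system is $k$-tied for some $k$ with $W_{n,k}=W_n$. Moreover:*

1. *If $p_i\le q_i$ for all $i$, some quota rule has error at most $W_n$.*
2. *The inequality also holds for reports in arbitrary alphabets, with $r_i$ the optimal error from report $i$ alone.*

Thus any diversity among the BIPs, in bias or in accuracy, puts the RIC strictly below the worst case. To secure the guarantee it need only count votes, with a quota that depends on the channels. For $n=2$ the maximum is simply $r$: the RIC can follow the better BIP, and $W_{2,1}=r$ by (1).

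In a $k$-tied system, applying quota $k$ to the first $n-1$ reports is also optimal. The worst bias therefore makes the last provider worthless.

### B. Direction and Cost of the Worst Bias

**Theorem 2 (The worst bias).** *Let $n\ge3$.*

*(a) If $\rho_0>\rho_1$, every maximizing $k$ satisfies $k\le n/2$, and its channel has $0<\alpha<\beta$.*

*(b) If $\rho_0=\rho_1$, the maximizers are exactly $k=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$. The worst BIPs are therefore unbiased for even $n$ and biased for odd $n$.*

*(c) If $\rho_0>\rho_1$, the ratio of $W_n$ to the error of $n$ unbiased BIPs with error rate $r$ grows exponentially in $n$.*

With unequal priors, the best system of [1] and the worst system both have a common bias. The first is fully biased against the likely outcome, and the second is partially biased toward it.

**Corollary 1 (Two sharp inequalities).** *Let $n\ge3$ and $m=\lfloor n/2\rfloor$.*

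*(a) If $\frac1n\sum_i\mathrm{TV}(P_i,Q_i)=\delta\in(0,1)$, then*
$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ge\mathrm{TV}\big(\mathrm{Bin}(n,p),\mathrm{Bin}(n,p+\delta)\big),$$
*where $p\in(0,1-\delta)$ solves $p^m\bar p^{\,n-m}=(p+\delta)^m(\bar p-\delta)^{n-m}$.*

*(b) Independent, integrable, mean-zero variables satisfy*
$$\mathbb E\Big|\sum_{i=1}^n\xi_i\Big|\ge\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}\sum_{i=1}^n\mathbb E|\xi_i|.$$

*Both bounds are attained.*

The i.i.d. case of (b) is Mattner's theorem [10].

### C. Impact of a Common Bias on Other Decisions

One system is a *garbling* of another if it can be simulated from the other's reports without knowing $X$. It is then no better for any prior and any loss function.

**Theorem 3 (Garbling into a common bias).**

*(a) Suppose $\alpha_i+\beta_i=2r<1$ for all $i$. There is a channel with $\alpha+\beta=2r$ and $|\alpha-\beta|\le\frac1n\sum_i|\alpha_i-\beta_i|$ whose $n$ independent copies form a garbling of the system.*

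*(b) For every $\rho_0>\rho_1>r>0$, some pair of channels with error rate $r$ cannot be garbled into any identical pair with error rate $r$.*

Part (a) complements the appendix of [5], which garbles unbiased channels of unequal accuracy into identical ones. Part (b) shows that garbling pairs in this way cannot prove Theorem 1 for unequal priors.

## IV. Upper Bound on Error Probability

### A. Monotone ratios of Bernoulli sums

Let $U$ be a sum of independent Bernoulli variables with parameter vector $x$. Its support is an interval of integers. For a fixed integer $k$, put
$$R(x)=\frac{\Pr(U=k)}{\Pr(U=k-1)},$$
with $R=0$ if $U<k$ surely and $R=\infty$ if $U\ge k$ surely. The following fact is standard.

**Lemma 1.** *If $x\le x'$ and $x\ne x'$, then $R(x)\le R(x')$, with equality only at the values $0$ and $\infty$.*

*Proof.* Vary one parameter $t$, and let $(u_j)$ be the law of the sum of the other terms. If $u_{k-1}=0$, then $R$ is identically $0$ or identically $\infty$. Otherwise
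$$R=\frac{\bar tu_k+tu_{k-1}}{\bar tu_{k-1}+tu_{k-2}},$$
which increases strictly because $u_{k-1}^2>u_ku_{k-2}$ by Newton's inequalities. ∎

### B. Extremality of identical, tied BIPs

We maximize the error of the best quota rule. For $0\le\varepsilon<\delta$, define
$$K_\varepsilon=\Big\{(p,q)\in[0,1]^{2n}:\ q_i\ge p_i+\varepsilon\ \ \forall i,\ \ \sum_ir_i\le nr\Big\},\qquad M=\max_{K_\varepsilon}\min_{1\le j\le n}E_j .$$
The polytope $K_\varepsilon$ contains every system whose channels all have error rate $r$. Together with (1), this gives $0<W_n\le M\le r<\rho_1$.

Call channel $i$ *informative* if $q_i>p_i$, *slack* if $q_i>p_i+\varepsilon$, and *perfect* if $(p_i,q_i)=(0,1)$. A channel that is not slack has $r_i\ge\rho_1(1-\varepsilon)>r$. Hence every point of $K_\varepsilon$ has a slack channel.

**Lemma 2.** *A maximizer with no perfect channel and at least three informative channels is a tied system.*

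*Proof.* **Step 1: at most two quotas are optimal.** The supports of $S$ under $P$ and $Q$ are intervals with ordered endpoints. They meet, since otherwise some $E_j$ would vanish. On their union, $Q(S=j)/P(S=j)$ is $0$ to the left of the intersection and $\infty$ to its right. On the intersection it increases strictly, by Lemma 1.

So the increments in (1), along this union, are first negative, then zero at most once, then positive. Before and after these increments, $E_j$ equals $\rho_0$ and $\rho_1$ respectively, and both exceed $M$. The minimizing quotas therefore lie in a set $\{k,k+1\}$.

**Step 2: first-order conditions.** No feasible direction has a positive derivative for all minimizing $E_j$. By the minimax theorem, some mixture $\gamma E_k+\bar\gamma E_{k+1}$, supported on the minimizing quotas, has a nonpositive derivative in every feasible direction. Let $T=S+Z$, where $Z$ is an independent Bernoulli$(\gamma)$ variable. The mixture equals
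$$\rho_0P(T>k)+\rho_1Q(T\le k).\tag{3}$$

Write $\Pr_x$ for probability when the reports have parameter vector $x$, and set
$$g_i(x)=\Pr\nolimits_x(T-Y_i=k),\qquad a_i=g_i(q),\qquad b_i=g_i(p).$$
The derivatives of (3) in $p_i$ and $q_i$ are $\rho_0b_i$ and $-\rho_1a_i$. Linear programming duality gives a multiplier $c\ge0$ for the constraint $\sum r_i\le nr$ such that
$$p_i>0\Rightarrow b_i\ge c,\qquad q_i<1\Rightarrow a_i\ge c,\qquad i\text{ slack}\Rightarrow a_i,b_i\le c.\tag{4}$$

Since $0<M<\rho_1$, one of $P(T>k)$ and $Q(T>k)$ lies in $(0,1)$. Under that law, the support of each $T-Y_i$ contains $k$. Applying (4) to a slack channel gives $c>0$. In particular, $\sum r_i=nr$.

**Step 3: if $i$ is slack and $q_i<1$, then $p_i=\max_lp_l>0$.** By (4),
$$a_i=c\ge b_i.\tag{5}$$

Suppose first that $p=0$. Then $E_j=\rho_1Q(S<j)$. We have $Q(S=0)>0$ because $M>0$, and hence $Q(S=1)>0$ because $q_i>0$. So only quota $1$ is optimal, and $b_i=1>\prod_{l\ne i}\bar q_l=a_i$. This contradicts (5), so $\max_lp_l>0$.

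For $l\ne i$, let $R_{il}(x)$ be the ratio of Lemma 1 for $U=T-Y_i-Y_l$, and let
$$D_{il}(x)=\Pr\nolimits_x(U=k-1)-\Pr\nolimits_x(U=k).$$
Conditioning on one report gives
$$\partial g_i/\partial x_l=D_{il},\qquad g_i-g_l=(x_l-x_i)D_{il}.\tag{6}$$

Choose $h$ with $p_h=\max_lp_l$, and suppose that $p_i<p_h$. Then $b_h\ge c\ge b_i$, so (6) gives $D_{ih}(p)\le0$. Since $b_h>0$, the two probabilities in $D_{ih}(p)$ are not both zero. Hence $R_{ih}(p)\ge1$.

The sum defining $R_{il}(p)$ contains the parameter $p_h$ in place of $p_l\le p_h$. Lemma 1 therefore gives
$$R_{il}(x)\ge R_{il}(p)\ge R_{ih}(p)\ge1\qquad(x\ge p,\ l\ne i).$$

Now raise the informative coordinates $l\ne i$ from $p_l$ to $q_l$, one at a time. By (6), no move increases $g_i$. There are at least two moves, so at the last one Lemma 1 gives $R_{il}>1$. At that move the two probabilities in $D_{il}$ are not both zero, because $a_i=c>0$. Thus the last move strictly decreases $g_i$. It follows that $a_i<b_i$, contradicting (5).

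**Step 4: the channels are identical and tied.** Step 3 did not use $\rho_0\ge\rho_1$. Exchanging the labels $0$ and $1$ therefore shows that a slack channel with $p_i>0$ has $q_i=\min_lq_l<1$.

No channel is perfect, so each slack channel satisfies both conclusions. One slack channel exists. It has the largest $p$ and the smallest $q$, so every channel is slack. Hence all channels equal one interior point of the segment $q=\delta+\lambda p$.

Let $F_j(t)=\Pr\{\mathrm{Bin}(n,t)\ge j\}$, so that $F_j'(t)=n\binom{n-1}{j-1}t^{j-1}\bar t^{\,n-j}$. Moving all channels together along the segment gives
$$\frac{dE_j}{dp}=\rho_0F_j'(p)\big(1-L_1^{j-1}L_0^{n-j}\big).$$
The last factor increases strictly, so $E_j$ has no interior local maximum. Two quotas must therefore be optimal. Then $E_k=E_{k+1}$, which by (1) is the equation of Definition 1. ∎

*Proof of Theorem 1.* Let $\varepsilon>0$ and take a maximizer in $K_\varepsilon$. Sort $p$ and $q$ separately in increasing order. This preserves $K_\varepsilon$ and every $E_j$.

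The sorted system has no perfect channel. Indeed, if channel $i$ were perfect, then $S\le n-i$ under $P$ and $S\ge n-i+1$ under $Q$, forcing $M=0$. All channels are informative, so Lemma 2 gives $M=W_n$.

If $(p,q)\in K_0$, then $(\bar\varepsilon p,\bar\varepsilon q+\varepsilon)\in K_\varepsilon$. Letting $\varepsilon\to0$ proves statement 1.

For general reports, replace each report by the optimal decision based on it alone. This produces a point of $K_0$ and cannot reduce $P_e$. The inequality and statement 2 follow.

Suppose now that a binary system has $P_e=W_n$. Any channel with $p_i>q_i$ has $r_i>\rho_1$; replace it by the constant report $0$. The resulting system lies in $K_0$ and has $P_e\ge W_n$. So it is a maximizer, and it has no perfect channel.

Each uninformative channel has error rate at least $\rho_1$. If at most two channels were informative, following the better of two suitable channels would give
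$$2P_e\le nr-(n-2)\rho_1 .$$
But the $1$-tied system has $E_1=E_2=W_{n,1}$ and $E_j<E_{n+1}=\rho_1$ for $3\le j\le n$. Thus (1) gives $2W_{n,1}>nr-(n-2)\rho_1$, a contradiction.

Lemma 2 with $\varepsilon=0$ now shows that the system is tied. In particular, no channel was replaced. ∎

### C. Locating the worst bias

*Proof of Theorem 2(a).* Fix $r$ and let $\rho_0$ vary over $(r,1-r)$. Throughout this range, (2) and Definition 1 remain valid, $\alpha+\beta<1$, and the tied channel depends smoothly on $\rho_0$. We show that $W_{n,k}$ decreases strictly in $\rho_0$ when $k>n/2$.

For such $k$,
$$(L_1L_0)^{n-k}\le L_1^{k-1}L_0^{n-k}=\lambda/L_1<1 .$$
Since $L_1L_0=\beta\bar\beta/(\alpha\bar\alpha)$, we get $\beta<\alpha$ and $\beta<\frac12$.

At a given prior, $F_k'(q)/F_k'(p)=\lambda/L_1<1$ and $F_{k+1}'(q)/F_{k+1}'(p)=\lambda/L_0>1$. So some mixture $F=\gamma F_k+\bar\gamma F_{k+1}$ satisfies $F'(p)=F'(q)=:c$. It has two further properties.

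- $F'$ is $t^{k-1}\bar t^{\,n-k-1}$ times a positive affine function, so it is strictly log-concave. Hence $F'<c$ on $(0,\alpha)$.
- $F'(t)\le F'(\bar t)$ for $t\le\frac12$, because $F_j'(t)/F_j'(\bar t)=(t/\bar t)^{2j-1-n}$.

With $\gamma$ held fixed, $W_{n,k}=\rho_0F(p)+\rho_1(1-F(q))$ at every prior. Differentiating this identity and the constraint $\rho_0\alpha+\rho_1\beta=r$ gives
$$\begin{aligned}\frac{dW_{n,k}}{d\rho_0}&=F(\alpha)-\big(1-F(\bar\beta)\big)-c(\alpha-\beta)\\&=\int_0^\beta\big(c-F'(\bar t)\big)\,dt-\int_0^\alpha\big(c-F'(t)\big)\,dt<0.\end{aligned}$$

Exchanging labels gives $W_{n,k}(1-\rho_0)=W_{n,n-k}(\rho_0)$. So for $\rho_0>\frac12$ and $k>n/2$, we have $W_{n,k}<W_{n,n-k}$. Finally, $k\le n/2$ implies $(L_1L_0)^k\ge\lambda>1$, and hence $\alpha<\beta$. ∎

*Proof of Theorem 2(b).* Here $q-p=\delta$ and $W_{n,k}=W_{n,n-k}$. Put
$$f(t)=\binom nkt^k\bar t^{\,n-k},\qquad \theta=k/n .$$
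For $s\in(0,1)$, there is a unique interval $[p,q]$ of length $s$ with $f(p)=f(q)$. Call this common value $B_k(s)$. Then $B_k$ is the decreasing rearrangement of $f$, so
$$I_k(s):=\int_0^sB_k=\int_p^qf,\qquad I_k(1)=\frac1{n+1}.$$
The tied channel is the interval with $s=\delta$. The function $F_{k+1}(t)+tf(t)=\Pr\{\mathrm{Bin}(n+1,t)>k\}$ has derivative $(n+1)f(t)$. Therefore
$$1-2W_{n,k}=F_{k+1}(q)-F_{k+1}(p)=(n+1)I_k(\delta)-\delta B_k(\delta).\tag{7}$$

We claim that $B_{k'}/B_k$ decreases strictly when $n/2\le k<k'$. Since $f'/f=n(\theta-t)/(t\bar t)$,
$$-\frac n{(\ln B_k)'(s)}=\frac{q\bar q}{q-\theta}+\frac{p\bar p}{\theta-p}=\frac{sH}{1-H},\qquad H=\frac{pq}\theta+\frac{\bar p\bar q}{\bar\theta}.$$
The second equality uses $\theta\bar\theta-(q-\theta)(\theta-p)=\theta\bar\theta H$. It suffices to show that, for fixed $s$, $H$ decreases strictly in $\theta\ge\frac12$.

Slide $[p,q]$ to the right from its symmetric position. With $x=\ln(q/p)$ and $y=\ln(\bar p/\bar q)$, the condition $f(p)=f(q)$ reads $\theta=y/(x+y)$. As $p$ grows, $x$ falls and $y$ rises, so $\theta$ increases from $\frac12$ to $1$. Moreover,
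$$\frac{dH}{dp}=\Big(\frac{p+q}\theta-\frac{\bar p+\bar q}{\bar\theta}\Big)+\frac{d\theta}{dp}\Big(\frac{\bar p\bar q}{\bar\theta^2}-\frac{pq}{\theta^2}\Big).$$

The number $\theta$ is the mean of the density proportional to $1/(t\bar t)$ on $[p,q]$. When $p+q>1$, this mean exceeds the midpoint, so the first bracket is negative. The second bracket is nonpositive because
$$\sqrt{pq}=\frac s{2\sinh(x/2)},\qquad\sqrt{\bar p\bar q}=\frac s{2\sinh(y/2)},\qquad\frac{\sinh(y/2)}y\ge\frac{\sinh(x/2)}x .$$
This proves the claim.

The claim and $I_k(1)=I_{k'}(1)$ give
$$I_{k'}(\delta)>I_k(\delta),\qquad \frac{B_{k'}(\delta)}{I_{k'}(\delta)}<\frac{B_k(\delta)}{I_k(\delta)}.$$
The right side of (7) is $I_k\,(n+1-\delta B_k/I_k)$. Both factors are positive and both increase from $k$ to $k'$. Hence $W_{n,k'}<W_{n,k}$.

Finally, an unbiased channel has $L_1L_0=1$, so it is $k$-tied exactly when $k=n/2$. ∎

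*Proof of Theorem 2(c).* Along the segment, let $\Phi(p,s)=p^{1-s}q^s+\bar p^{1-s}\bar q^s$. By Chernoff's theorem [11], $n$ copies of an interior channel have optimal error $(\min_{0\le s\le1}\Phi)^{n+o(n)}$. At the unbiased point $p=r$, the unique minimizer is $s=\frac12$, and
$$\partial_p\Phi\big(r,\tfrac12\big)=\frac{(1-\lambda)(1-2r)}{2\sqrt{r\bar r}}<0 .$$
By the envelope theorem, a fixed $p$ slightly below $r$ has a strictly larger value of $\min_s\Phi$. Its error is at most $W_n$, which proves the statement. ∎

*Proof of Corollary 1.* With equal priors, the optimal error is $(1-\mathrm{TV})/2$. Part (a) therefore follows from Theorems 1 and 2(b).

For (b), truncation and recentering reduce the problem to bounded $\xi_i$, not all zero. Let $P_i$ be the law of $\xi_i$, and let $dQ_i=(1+t\xi_i)\,dP_i$. The marginal distances are $\frac t2\mathbb E|\xi_i|$, and the product distance is $\frac t2\mathbb E|\sum\xi_i|+O(t^2)$. By (7), the lower bound in (a) is $n\delta B_m(0^+)+o(\delta)$, where $B_m(0^+)$ is the constant in (b). Divide by $t$ and let $t\to0$.

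Centered Bernoulli$(m/n)$ variables give equality, by de Moivre's formula for the binomial mean deviation. ∎

### D. Garbling into a common bias

*Proof of Theorem 3(a).* Write $p_i=m_i-d$ and $q_i=m_i+d$, with $d=\frac12-r$. Then $\alpha_i-\beta_i=2m_i-1$. Associate with a system the convex region of points
$$\Big(\frac{P\varphi+Q\varphi}2,\ \frac{Q\varphi-P\varphi}{4d}\Big),$$
where $\varphi$ ranges over randomized tests and $P\varphi,Q\varphi$ are its expectations. By Blackwell's theorem for two hypotheses [12], one system is a garbling of another exactly when its region is contained in the other's.

Consider two channels with $m_1\ne m_2$. Put $m=(m_1+m_2)/2$ and $\eta=(m_1-m_2)^2/4$. By symmetry, assume $m\le\frac12$. The AND and OR tests give the points
$$U=(m^2+d^2-\eta,\ m),\qquad V=(1-\bar m^2-d^2+\eta,\ \bar m).$$
For two identical channels centered at $s$, the upper boundary of the region joins $(0,0)$, $U_s$, $V_s$ and $(1,0)$, where
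$$U_s=(s^2+d^2,\ s),\qquad V_s=(1-\bar s^2-d^2,\ \bar s).$$
Every region is symmetric about $(\frac12,0)$. So it suffices to find $s\in[m,\frac12]$ with $U_s$ and $V_s$ on or below the segment $UV$.

If $m=\frac12$, take $s=\frac12$. Otherwise $UV$ has positive slope and midpoint $(m,\frac12)$. The point $V_m$ lies to the left of this line, while $V_{1/2}=(\frac34-d^2,\frac12)$ lies to its right. Hence $V_s\in UV$ for some $s\in(m,\frac12)$.

The midpoint $(s,\frac12)$ of $U_sV_s$ lies to the right of the line, so $U_s$ does too. Since $U_s$ has height $s>m$ and lies to the left of $V_s$, it lies below the segment $UV$.

Replacing $(m_1,m_2)$ by $(s,s)$ is therefore a garbling. It does not increase $\sum_i|m_i-\frac12|$, and it strictly decreases $\sum_i(m_i-\frac12)^2$. The garblings of the original system that consist of $n$ independent channels with the same $d$, and have no larger first sum, form a compact set. A minimizer of the second sum over this set has all $m_i$ equal. ∎

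*Proof of Theorem 3(b).* By (2), some interior $p$ has $\mu:=L_1L_0\in(\lambda,\lambda^2)$. Take the two channels at $p\pm a$ on the segment. Suppose that, for arbitrarily small $a$, they can be garbled into two channels at $p+s$.

Garbling cannot enlarge the range of the likelihood ratio. Thus
$$L_1(p+s)^2\le L_1(p+a)L_1(p-a),\qquad L_0(p+s)^2\ge L_0(p+a)L_0(p-a).$$
Both functions have negative derivatives, so $s=O(a^2)$. Let $\sigma$ be a limit point of $2s/a^2$.

Garbling also cannot increase $\sum(Q-tP)^+$, summed over report pairs. For fixed $t\in(\mu,L_1^2)$ and small $a$, only the outcome $11$ contributes, so
$$(q+\lambda s)^2-t(p+s)^2\le q^2-\lambda^2a^2-t(p^2-a^2).$$
Let $a\to0$ and then $t\downarrow\mu$. Argue likewise with $\sum(tP-Q)^+$, the outcome $00$ and $t\uparrow\mu$. This gives
$$\sigma(\lambda q-\mu p)\le\mu-\lambda^2,\qquad\sigma(\lambda\bar q-\mu\bar p)\le\lambda^2-\mu .$$
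Adding the two yields $\sigma(\lambda-\mu)\le0$, so $\sigma\ge0$. But $\lambda q-\mu p=q(\lambda-L_0)>0$ and $\mu<\lambda^2$, so the first inequality forces $\sigma<0$. This is a contradiction. ∎

## V. Numerical Examples

Take $n=5$, $(\rho_0,\rho_1)=(0.6,0.4)$ and $r=0.3$, the parameters of the histogram in [1]. Solving the equation in Definition 1 gives the following rounded values.

| System | $\alpha$ | $\beta$ | $P_e$ |
|---|---|---|---|
| 1-tied | 0.055 | 0.667 | 0.201 |
| **2-tied (worst)** | **0.190** | **0.465** | **0.204** |
| 3-tied | 0.339 | 0.242 | 0.169 |
| 4-tied | 0.469 | 0.047 | 0.099 |
| Unbiased | 0.300 | 0.300 | 0.163 |
| Fully biased | 0.500 | 0 | 0.019 |

The right end of that histogram's range is thus $W_5\approx0.204$. No five independent BIPs with average error rate $0.3$ can exceed it.

The effect of parity is already visible for $n=3$, equal priors and $r=0.1$. Unbiased BIPs give an error of $0.028$. The worst BIPs have $(\alpha,\beta)\approx(0.026,0.174)$, or its reflection, and give an error of about $0.041$.

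## VI. Conclusions

For a given average error rate, an RIC is served worst by identical providers whose bias creates a tie in the vote count. That bias favors the likely outcome whenever there is one. With equal priors it is absent for even $n$ and present for odd $n$. Together with [1], this gives both ends of the range of errors for providers with a common error rate.

Two questions remain open here. For unequal priors, we find the worst tie by comparing $\lfloor n/2\rfloor$ numbers and have no closed form for it. For a prescribed list of unequal error rates, Theorem 1 gives a strict upper bound, and the exact maximum is not determined.

## References

[1] H. Kesavareddigari and A. Eryilmaz, "Optimal decisions of a rational agent in the presence of biased information providers," arXiv:2004.12910, 2020.

[2] S. Meyen, F. Göppert, H. Alber, U. von Luxburg and V. H. Franz, "Specialists outperform generalists in ensemble classification," arXiv:2107.04381, 2021.

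[3] A. Kontorovich and A. Avital, "Sharp bounds on aggregate expert error," arXiv:2407.16642, 2024.

[4] A. Kontorovich, "On the tensorization of the variational distance," arXiv:2409.10368, 2024.

[5] A. Kontorovich, "TV homogenization inequalities," arXiv:2601.04079, 2026.

[6] A. Kontorovich, "A homogenization principle for total variation," arXiv:2604.03882, 2026.

[7] G. Smirnov, "TV between Bernoulli products, up to constants," arXiv:2609.19222, 2026.

[8] A. Avital, A. Kontorovich, R. Vershynin and G. Zou, "Total variation distance between product distributions: an analytic proxy," arXiv:2609.21049, 2026.

[9] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, pp. 713–721, 1956.

[10] L. Mattner, "Mean absolute deviations of sample means and minimally concentrated binomials," *Ann. Probab.*, vol. 31, pp. 914–925, 2003.

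[11] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[12] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.
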